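\documentclass[preprint,12pt]{elsarticle}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\begin{frontmatter}

\title{The Power Cost of Polynomial-Time Channel Design\\ for Gaussian Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A primary channel measures a Gaussian signal of interest, and a secondary linear channel with a prescribed number of outputs measures a second, jointly Gaussian signal. Both channels have additive Gaussian noise. Maximizing the information gain of the secondary channel under a total power constraint is a nonconvex problem. We ask how much extra power a polynomial-time design needs in order to match the global optimum. When the secondary noise is white, we give a deterministic algorithm that attains the full optimal gain with the same number of measurements and at most five times the power (7~dB). This holds for all signal covariances, dimensions and power levels. When the secondary noise covariance has condition number $\kappa$, the factor is $5\kappa$. This order is optimal unless $\mathrm{P}=\mathrm{NP}$: there is an absolute constant $c>0$ such that the factor $1+c\kappa$ is NP-hard to achieve for every fixed $\kappa\ge1$. The algorithm rounds a convex relaxation to a random subspace. In expectation, the rounding costs power but no information.
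\end{abstract}

\end{frontmatter}

\section{Introduction}
A two-channel fusion system produces the measurements
\begin{equation}\label{eq:sys}
x=F\theta+u,\qquad y=G\phi+v .
\end{equation}
Here $\theta$ is the signal to be estimated, $\phi$ is jointly Gaussian with $\theta$, and $u,v$ are independent Gaussian noises. The primary matrix $F$ is given. The secondary matrix $G$ has $t$ rows and is to be designed. Wang, Wang and Scharf~\cite{WWS} posed the problem of maximizing the information gain $I(\theta;x,y)-I(\theta;x)$ subject to $\tr(GG^T)\le P$. They solved it when the conditional covariance of $\phi$ given $\theta$ is a multiple of the identity. For other covariances they proposed two gradient searches, without a guarantee of global optimality. They also examined, for white noise, how few measurements the secondary channel needs.

Several neighboring problems are well understood. Single-channel precoding and compression reduce to a singular value decomposition and a power allocation~\cite{PCL,WWS2}. If $v$ is white and the number of measurements is unrestricted, the fusion problem is concave in $G^TG$. It is then the secrecy rate problem of a degraded Gaussian wiretap channel, which can be solved globally~\cite{KW,LC}. A limit on the number of measurements destroys this convexity, and so does colored noise. Secondary sensor design is also discussed in~\cite{Sameni}. For the related rank-constrained regression problem with a nuclear-norm penalty, there are landscape guarantees under restricted isometry assumptions~\cite{MZ}. For selecting measurements from a finite list, determinant maximization algorithms lose at most a constant number of bits per measurement~\cite{Nik,NS,SV,BX}.

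Because $\phi$ contains a nuisance component, the information gain can saturate as the power grows. Information lost through a poor choice of $G$ may therefore be impossible to recover by amplification. We ask for a design that loses no information, and measure its quality by the power it uses. An algorithm has \emph{power margin} $\alpha$ if, with $t$ measurements and power $\alpha P$, it always attains the globally optimal gain for $t$ measurements and power $P$. In white noise, replacing the trace constraint by $\|G\|^2\le P$ gives a generalized eigenvalue problem and margin $t$. We know of no earlier polynomial-time method whose margin is independent of the dimensions.

In this paper we determine the best polynomial-time margin up to an absolute constant, assuming $\mathrm{P}\ne\mathrm{NP}$. Consider real Gaussian models with rational data in which the covariance of $v$ is positive definite, with condition number at most $\kappa$. We prove that the best margin lies between
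\[
1+c\kappa\qquad\text{and}\qquad 5\kappa ,
\]
where $c>0$ is an absolute constant. In white noise, then, 7~dB always suffices, however ill-conditioned the signals are.

The upper bound uses Nikolov's concave extension of the log-volume~\cite{Nik}, a semidefinite lifting in the spirit of~\cite{BCP}, and volume sampling~\cite{DR,DKM}. The new step is a way to round a fractional projection that preserves its mean and trace exactly, while the resulting nuclear-norm cost is paid for by a gain in log-determinant. The lower bound passes through an optimization over triples of orthogonal projections. Exact NP-hardness of related orthogonally constrained problems is proved in~\cite{Shu,NOT}, and constant-factor hardness of the noncommutative Grothendieck problem in~\cite{BRS}. We need a gap proportional to the dimension with only three coefficient matrices, all of bounded norm, and we give a reduction with these properties.

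Section~\ref{sec:over} states the problem and rewrites the information gain. Section~\ref{sec:relax} gives the relaxation and its rounding. Section~\ref{sec:alg} gives the algorithm and the lower bound. Section~\ref{sec:disc} treats the choice of power and dimension, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\textit{Notation}: The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The semidefinite order is $\preceq$. Scalar functions act on symmetric matrices through their eigenvalues, and logarithms are natural. The $k$th elementary symmetric polynomial is $e_k$, with $e_0=1$ and $e_{-1}=0$. The vector $z_{-i}$ is $z$ with its $i$th entry removed.

\section{Overview}\label{sec:over}

\subsection{Problem Statement}
We use the model of~\cite{WWS}. The signals $\theta\in\R^p$ and $\phi\in\R^q$ are jointly Gaussian. The noises are Gaussian, independent of each other and of the signals. All covariances are known, and $Q_{\theta\theta}$, $Q_{uu}$ and $Q_{vv}$ are positive definite. Put
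\[
B=Q_{\phi\phi|\theta},\qquad C=Q_{\phi\theta}Q_{\theta\theta}^{-1}Q_{\theta\theta|x}^{1/2}.
\]
The information gain of $G\in\R^{t\times q}$ is
\begin{equation}\label{eq:D}
D(G)=\tfrac12\log\det(I_p+J(G)),\quad J(G)=C^TG^T(GBG^T+Q_{vv})^{-1}GC .
\end{equation}
Equivalently, $D(G)=I(\vartheta;G\varphi+v)$ for the standardized signals $\vartheta\sim N(0,I_p)$ and $\varphi=C\vartheta+\tau$, where $\tau\sim N(0,B)$ is independent of $\vartheta$. The optimal gain is
\begin{equation}\label{eq:prob}
D^*(P)=\max\{D(G):G\in\R^{t\times q},\ \tr(GG^T)\le P\},\qquad P>0.
\end{equation}
In statements about running time, $F$, $P$ and the covariances are rational and are given in binary.

A nearly optimal gain does not imply any bound on the power margin.
\begin{example}
Let $t=1$, $Q_{vv}=1$, $B=I_2$ and $C=\Diag(1,\sqrt{1-\epsilon})$. The optimal channel measures the first coordinate and has signal-to-noise ratio $P/(1+P)$. Measuring the second coordinate loses at most a fraction $\epsilon$ of the gain. Its signal-to-noise ratio, however, always stays below $1-\epsilon$. For $P\ge1/\epsilon$, no amplification of this design reaches $D^*(P)$.
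\end{example}

\subsection{A Variational Form of the Information Gain}
From here through Section~\ref{sec:relax}, we take $Q_{vv}=I_t$ and write $m=\min(t,p)$. For matrices $R$ and $N$ with $p$ and $q$ rows and equally many columns, define
\[
\cE(R,N)=\E\|R^T\vartheta-N^T\varphi\|^2=\|R-C^TN\|_F^2+\tr(N^TBN).
\]
The columns $r_i$ of $R$ select features of the signal. The columns $n_i$ of $N$ are the end-to-end filters that estimate them.

\begin{lemma}\label{lem:var}
Suppose that $Q_{vv}=I_t$.

(a) Let $R\in\R^{p\times m}$ have rank $m$, let $N\in\R^{q\times m}$, and let $P'>0$. From the compact SVD $N=U_1\Lambda U_2^T$, form
\begin{equation}\label{eq:G}
G=(P'/\|N\|_*)^{1/2}\Lambda^{1/2}U_1^T ,
\end{equation}
padded with zeros to $t$ rows, with $G=0$ if $N=0$. Then $\tr(GG^T)\le P'$ and
\begin{equation}\label{eq:var}
2D(G)\ge\log\det(R^TR)+m-\cE(R,N)-\|N\|_*^2/P' .
\end{equation}

(b) If $\tr(GG^T)\le P$, there are $R\in\R^{p\times m}$, $N\in\R^{q\times m}$ and $\nu_1,\dots,\nu_m\in[0,1]$, with $n_i=0$ whenever $\nu_i=0$, such that
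\[
\log\det(R^TR)=2D(G),\quad \cE(R,N)+\sum_i\nu_i=m,\quad \sum_{\nu_i>0}\frac{\|n_i\|^2}{\nu_i}\le P .
\]
\end{lemma}
Proof: See \ref{app:var}.

The number $\nu_i$ is the share of the $i$th estimation error that is caused by channel noise. Extra power reduces only the last term of~\eqref{eq:var}, and near saturation this term is arbitrarily small. A rounding scheme therefore cannot afford a fixed loss in the other terms.

\section{Convex Relaxation}\label{sec:relax}
Let $\psi(\omega)=\omega$ on $[0,1]$ and $\psi(\omega)=1+\log\omega$ on $[1,\infty)$. For a $p\times p$ matrix $\Omega\succeq0$, put
\[
\Gamma(\Omega)=\inf_{h>0}\{m\log h-m+\tr\psi(\Omega/h)\}.
\]
This is a form of the function introduced in~\cite{Nik}. It is concave, being an infimum of concave functions, and it equals $-\infty$ if $\Omega$ has rank less than $m$. Otherwise, let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$. Differentiating in $\log h$ shows that the infimum is attained when $\sum_i\min(\omega_i/h,1)=m$, and then
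\begin{equation}\label{eq:Gam}
\Gamma(\Omega)=\sum_{i=1}^m\log\max(\omega_i,h).
\end{equation}
In particular, $\Gamma(RR^T)=\log\det(R^TR)$ if $R$ has $m$ columns.

We group the pairs $(r_i,n_i)$ by their noise shares and replace each group by its matrix of second moments. Let $\sigma_\ell=0.3\,(1.05)^{-\ell}$ for $\ell=0,\dots,L$. Introduce symmetric $(p+q)\times(p+q)$ variables $K_\ell$, with diagonal blocks $K_\ell^{r}$ of order $p$ and $K_\ell^{n}$ of order $q$, and set
\[
\Xi=\begin{pmatrix}I_p&-C^T\\-C&B+CC^T+0.4P^{-1}I_q\end{pmatrix}\succ0 .
\]
The relaxation is the convex program
\begin{equation}\label{eq:relax}
\begin{aligned}
\text{maximize}\quad&\Psi=\Gamma\Big(\sum_\ell(1+\sigma_\ell)^{-2}K_\ell^{r}\Big)+m-\sum_\ell\tr(\Xi K_\ell)\\
\text{subject to}\quad&\sum_\ell\sigma_\ell^{-1}\tr K_\ell^{n}\le3.5P,\qquad K_0,\dots,K_L\succeq0 .
\end{aligned}
\end{equation}
Denote its optimal value by $\Psi^*$.

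\begin{lemma}\label{lem:upper}
If $Q_{vv}=I_t$, then $\Psi^*\ge2D^*(P)-2m\sigma_L$.
\end{lemma}
Proof: See \ref{app:var}.

A feasible point of~\eqref{eq:relax} may use many more than $m$ directions. The next lemma reduces them to exactly $m$.

\begin{lemma}\label{lem:round}
Let $0\prec X\preceq I_d$ have integer trace $m$, and let $0\prec S\preceq0.3X$. There is a random $U\in\R^{d\times m}$ with the following properties. Its columns are orthonormal, its range contains $\ker(I-X)$, and $\E\,UU^T=X$. Moreover, for every $Y$ with $\tr(YS^{-1}Y^T)\le3.5P$,
\begin{equation}\label{eq:round}
\E\,\frac{\|YX^{-1}U\|_*^2}{4.9P}\le 2\,\E\log\det[U^T(I+SX^{-1})U]+\frac{0.4}{P}\tr(YX^{-1}Y^T).
\end{equation}
\end{lemma}
Proof: See \ref{app:round}.

To apply the lemma, take a feasible point with finite $\Psi$. Write each $K_\ell$ as a sum of outer products of vectors $(r_j^T,n_j^T)^T$. Collect all the $r_j$ as columns of $R_0$ and all the $n_j$ as columns of $N_0$. Let the diagonal matrix $\Sigma$ list the value $\sigma_\ell$ belonging to each column. The argument of $\Gamma$ is then $\Omega=R_0(I+\Sigma)^{-2}R_0^T$. Working on the range of $\Omega$, with $h$ as in~\eqref{eq:Gam}, define
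\begin{equation}\label{eq:data}
\begin{gathered}
H=\max(\Omega,h),\qquad V=H^{-1/2}R_0(I+\Sigma)^{-1},\\
X=VV^T=\min(\Omega/h,1),\qquad S=V\Sigma V^T,\qquad Y=N_0V^T .
\end{gathered}
\end{equation}

\begin{Theorem}\label{thm:sand}
Suppose that $Q_{vv}=I_t$, and take any feasible point of~\eqref{eq:relax} with finite value $\Psi$. Draw $U$ as in Lemma~\ref{lem:round}, and let $G$ be given by~\eqref{eq:G} with $N=YX^{-1}U$ and $P'=4.9P$. Then $2\,\E D(G)\ge\Psi$. Consequently,
\[
2D^*(P)-2m\sigma_L\le\Psi^*\le2D^*(4.9P).
\]
\end{Theorem}
Proof: See \ref{app:sand}.

The theorem rests on a balance between the terms of~\eqref{eq:var}. The identity $\E\,UU^T=X$ keeps the mean of $\cE$ from increasing, however large the nuisance is. The relaxation discounts each feature by $1+\sigma_\ell$, while the rounded design uses undiscounted features. This releases the log-determinant on the right of~\eqref{eq:round}. Together with the term $0.4P^{-1}I_q$ in $\Xi$, it pays for the channel noise.

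\section{Design Algorithm}\label{sec:alg}

\subsection{The Algorithm and Its Guarantee}
The subspace in Lemma~\ref{lem:round} is specified by a subset of an explicit basis. This subset can be chosen deterministically.
\begin{center}
\begin{tabular}{l}
\hline
Algorithm: Relax and Round (for $Q_{vv}=I_t$)\\
\hline
{\bf Input:} $B$, $C$, $t$, $P$.\\
{\bf Output:} $G\in\R^{t\times q}$.\\
1. Solve the convex program~\eqref{eq:relax} and form the matrices~\eqref{eq:data}.\\
2. Compute the weights~\eqref{eq:z} and the basis~\eqref{eq:basis}.\\
3. Select the subset, and hence $U$, by conditional expectations.\\
4. Return~\eqref{eq:G} with $N=YX^{-1}U$ and $P'=4.95P$.\\
\hline
\end{tabular}
\end{center}
Colored noise is handled by comparison with white noise.

\begin{Theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, for every rational instance of~\eqref{eq:prob}, returns a $t\times q$ matrix $G$ with
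\[
D(G)\ge D^*(P)\qquad\text{and}\qquad\tr(GG^T)\le5\kappa P ,
\]
where $\kappa=\lambda_{\max}(Q_{vv})/\lambda_{\min}(Q_{vv})$.
\end{Theorem}
Proof: See \ref{app:alg}.

\subsection{A Lower Bound on the Margin}
The factor $\kappa$ enters Theorem~\ref{thm:alg} through a crude comparison, but it cannot be avoided. To see why, suppose that the outputs have two very different noise levels. The designer must then split the signal space into three orthogonal parts: one for the clean outputs, one for the noisy outputs, and one that is not measured. Finding a good split is hard.

For symmetric $3n\times3n$ matrices $M_1,M_2,M_3$, let $\val^+$ be the maximum of $\sum_a\tr(M_a\Pi_a)$ over orthogonal projections with $\Pi_1+\Pi_2+\Pi_3=I$. Let $\val$ be the same maximum when each $\Pi_a$ must have rank $n$.

\begin{lemma}\label{lem:three}
There is an absolute constant $\eta>0$ such that, given rational $M_a$ with $\|M_a\|\le1$ and a rational number $\beta$, it is NP-hard to distinguish $\val\ge\beta$ from $\val^+\le\beta-\eta n$.
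\end{lemma}
Proof: See \ref{app:three}.

\begin{Theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix $\kappa\ge1$, and consider the instances of~\eqref{eq:prob} in which $Q_{vv}$ has condition number at most $\kappa$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every such instance, a $t\times q$ matrix $G$ with
\[
D(G)\ge(1-c)D^*(P)\qquad\text{and}\qquad\tr(GG^T)\le(1+c\kappa)P .
\]
\end{Theorem}
Proof: See \ref{app:hard}.

In particular, unless $\mathrm{P}=\mathrm{NP}$, problem~\eqref{eq:prob} has no polynomial-time approximation scheme even in white noise. This limitation applies to every polynomial-time version of the gradient searches in~\cite{WWS}.

\section{Discussion on the Choice of Power and Dimension}\label{sec:disc}
Assume white noise, and suppose that a gain $D_0>0$ is required. Theorem~\ref{thm:alg} tests a proposed pair $(t,P)$. If the output satisfies $D(G)\ge D_0$, the requirement is met with $t$ measurements and power $5P$. If it does not, then no channel with $t$ measurements and power $P$ meets the requirement. The failure of a local search gives no such conclusion.

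For fixed $P$, let $t(D_0,P)$ be the least number of measurements that achieves $D_0$, assumed finite. The first $\widehat t$ that passes the test satisfies
\[
t(D_0,5P)\le\widehat t\le t(D_0,P).
\]
For fixed $t$, suppose that $D_0$ is achievable, with least power $P_{\min}$. Start below $P_{\min}$ and increase $P$ by factors of $1+\epsilon$. The first design that passes uses power at most $5(1+\epsilon)P_{\min}$.

The result also applies outside fusion. With $Q_{vv}=I_t$, $K=G^TG$ and $A=B+CC^T$,
\[
D(G)=\tfrac12\log\det(I+KA)-\tfrac12\log\det(I+KB).
\]
This is the secrecy rate of Gaussian signaling over a real degraded MIMO wiretap channel with channel Gram matrices $A\succeq B$. The best such rate with at most $t$ streams can therefore be reached in polynomial time, with at most $t$ streams and 7~dB of extra power.

\section{Conclusions}\label{sec:conc}
In the Gaussian fusion model with white secondary noise, the optimal information gain can be matched in polynomial time with five times the power and no additional measurement. With noise condition number $\kappa$, the required margin is of order $\kappa$ unless $\mathrm{P}=\mathrm{NP}$. The worst-case power cost of efficient design is thus governed by the secondary noise, and not by the dimensions or the conditioning of the signals. We have not optimized the constants. The exact margin in white noise, between $1+c$ and $5$, remains open.

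\appendix

\section{Proofs of Lemmas~\ref{lem:var} and~\ref{lem:upper}}\label{app:var}
Here $y=G\varphi+v$ denotes the standardized measurement.

\emph{Lemma~\ref{lem:var}(a).} Let $W=(\|N\|_*/P')^{1/2}U_2\Lambda^{1/2}$, padded with zeros to $t$ columns. Then $WG=N^T$ and $\|W\|_F^2=\|N\|_*^2/P'$. The error $R^T\vartheta-Wy$ has a covariance $Q_e$ with trace $\cE(R,N)+\|W\|_F^2$. Since $Q_e$ dominates the conditional covariance of $R^T\vartheta$ given $y$,
\[
2D(G)\ge2I(R^T\vartheta;y)\ge\log\det(R^TR)-\log\det Q_e .
\]
Now use $\log\det Q_e\le\tr Q_e-m$.

\emph{Lemma~\ref{lem:var}(b).} The conditional covariance of $\vartheta$ given $y$ is $(I+J)^{-1}$, where $J=J(G)$ has rank at most $m$. Let the columns of $R$ be $m$ leading orthogonal eigenvectors of $J$, scaled so that $R^T(I+J)^{-1}R=I_m$. Then $\log\det(R^TR)=2D(G)$. Write $\E[R^T\vartheta\,|\,y]=Wy$. After replacing $(R,W)$ by $(RO,O^TW)$ for a suitable orthogonal $O$, we have $WW^T=\Diag(\nu_1,\dots,\nu_m)$. Put $N=G^TW^T$.

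The estimation error has covariance $I_m$. It is the sum of the independent vectors $R^T\vartheta-N^T\varphi$ and $-Wv$. Hence $\nu_i\le1$ and $\cE(R,N)+\sum_i\nu_i=m$. The nonzero rows of $W$, divided by $\sqrt{\nu_i}$, are orthonormal. Hence $\sum_{\nu_i>0}\|n_i\|^2/\nu_i\le\|G\|_F^2$.

\emph{Lemma~\ref{lem:upper}.} Apply Lemma~\ref{lem:var}(b) to an optimal $G$. Let $\sigma_{\ell(i)}$ be the largest grid point not exceeding $\max(0.3\nu_i,\sigma_L)$, so that
\[
\nu_i/3.5\le\sigma_{\ell(i)}\le0.3\nu_i+\sigma_L .
\]
Let $K_\ell$ be the sum of the outer products of the vectors $(r_i^T,n_i^T)^T$ with $\ell(i)=\ell$. This point is feasible, and its value is
\[
\Psi=2D^*(P)-2\sum_i\log(1+\sigma_{\ell(i)})+\sum_i\nu_i-\frac{0.4}{P}\sum_i\|n_i\|^2 .
\]
The claim follows from $2\log(1+\sigma_{\ell(i)})\le0.6\nu_i+2\sigma_L$ and $\|n_i\|^2\le P\nu_i$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
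Choose coordinates in which $X=\Diag(x_1,\dots,x_f,1,\dots,1)$ with $0<x_i<1$. Identify $\R^f$ with the first $f$ coordinates, and let $\mathcal V=\ker(I-X)$ be its orthogonal complement. The number $k=\sum_{i\le f}x_i$ is an integer. If $f=0$, take $U=I$. The estimates below then hold with $T=0$, $\Delta=I$ and empty sums. So assume $1\le k<f$.

\emph{Weights.} There are $z_1,\dots,z_f>0$ with
\begin{equation}\label{eq:z}
x_i=\frac{z_ie_{k-1}(z_{-i})}{e_k(z)},\qquad e_k(z)=e_{k-1}(z).
\end{equation}
These are the weights of conditional Poisson sampling~\cite{CDL}. Indeed, $(x_1,\dots,x_f)$ lies in the relative interior of the convex hull of the indicator vectors of $k$-sets. The convex function $\log e_k(e^{w_1},\dots,e^{w_f})-\sum_ix_iw_i$ therefore attains its minimum, and $z_i=e^{w_i}$ gives the first equation. A common rescaling of the $z_i$ gives the second.

Put
\[
T=\Diag(1/z_1,\dots,1/z_f,0,\dots,0),\qquad\Delta=X^{-1}-T .
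\]
Fix $i\le f$ and write $e_j'=e_j(z_{-i})$, so that $e_j(z)=e_j'+z_ie_{j-1}'$. From~\eqref{eq:z}, $\Delta_{ii}=e_{k-2}'/e_{k-1}'$. If this ratio exceeded $1$, Newton's inequality $e_k'e_{k-2}'\le(e_{k-1}')^2$ would give $e_k'<e_{k-1}'<e_{k-2}'$. Then $e_k(z)<e_{k-1}(z)$, contrary to~\eqref{eq:z}. Thus
\begin{equation}\label{eq:Delta}
X^{-1}=T+\Delta,\qquad0\preceq\Delta\preceq I .
\end{equation}

\emph{Basis.} Let $\widetilde S=(S^{-1}+\Delta)^{-1}$, and let $\widetilde S_f$ be its leading $f\times f$ block. Simultaneous diagonalization gives a basis $a_1,\dots,a_f$ of $\R^f$ and numbers $\lambda_j>0$ with
\begin{equation}\label{eq:basis}
\Diag(z)=\sum_ja_ja_j^T,\qquad\widetilde S_f=\sum_j\lambda_ja_ja_j^T .
\end{equation}
Since $\widetilde S\preceq S\preceq0.3X$ and $x_i\le z_i$, we have $\lambda_j\le0.3$. The dual basis is $c_j=Ta_j$, and
\begin{equation}\label{eq:frames}
\sum_jc_jc_j^T=T\preceq X^{-1},\qquad
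\sum_j\frac{c_jc_j^T}{\lambda_j}=\widetilde S_f^{-1}\oplus0\preceq\widetilde S^{-1}\preceq1.3S^{-1}.
\end{equation}
The last step uses $\Delta\preceq I\preceq0.3S^{-1}$.

\emph{Sampling.} For $\cI\subset\{1,\dots,f\}$, let $A_\cI$ have the columns $a_j$, $j\in\cI$, and put $g_\cI=\det(A_\cI^TA_\cI)$, with $g_\emptyset=1$. Draw a $k$-set $\cI$ with probability proportional to $g_\cI$. Let $U$ be an orthonormal basis of $\operatorname{range}(A_\cI)\oplus\mathcal V$, which has dimension $m$, and let $\Pi=UU^T$.

For symmetric $W$, the sum of $\det(A_\cI^T(I+\epsilon W)A_\cI)$ over all $k$-sets equals the sum of the principal $k\times k$ minors of $\Diag(z)(I+\epsilon W)$. At $\epsilon=0$ this gives $\sum_\cI g_\cI=e_k(z)$. Differentiating at $\epsilon=0$ gives
\[
\sum_\cI g_\cI\tr((W\oplus0)\Pi)=\sum_iW_{ii}z_ie_{k-1}(z_{-i}).
\]
Let $\E'$ denote expectation when a $(k-1)$-set is drawn in the same way. The calculation for $k$ and for $k-1$, together with~\eqref{eq:z}, yields
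\begin{equation}\label{eq:means}
\E\,\Pi=X,\qquad\E'\,\Pi=X\Delta .
\end{equation}

The map $\widetilde ST$ vanishes on $\mathcal V$ and sends $a_j$ into $\lambda_ja_j+\mathcal V$. So it leaves the range of $\Pi$ invariant, and its nonzero eigenvalues there are the $\lambda_j$ with $j\in\cI$. In particular,
\[
\lambda(\cI):=\sum_{j\in\cI}\lambda_j=\tr(\widetilde ST\Pi).
\]
Put $\bar\lambda=\E\lambda(\cI)$. Since $TX(I-\Delta)$ is diagonal and nonnegative, \eqref{eq:means} gives $\E'\lambda(\cI)\le\bar\lambda$.

\emph{The determinant.} By the definition of $\widetilde S$,
\[
I+SX^{-1}=(I+S\Delta)(I+\widetilde ST).
\]
The invariance just noted implies
\begin{equation}\label{eq:factor}
\det[U^T(I+SX^{-1})U]=\det(I+U^TS\Delta U)\prod_{j\in\cI}(1+\lambda_j).
\end{equation}
The eigenvalues $\zeta_i\in\mathbb C$ of $U^TS\Delta U$ satisfy $|\zeta_i|\le0.3$, so this determinant is at least $0.7^m$. By Schur's inequality,
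\[
\sum_i|\zeta_i|^2\le\|S\Delta U\|_F^2\le0.3\tr(\Pi\Delta S\Delta).
\]
We have $\log|1+\zeta|\ge\operatorname{Re}\zeta-\frac23|\zeta|^2$ for $|\zeta|\le0.3$, and $\log(1+\lambda)\ge0.87\lambda$ on $[0,0.3]$. Hence
\begin{equation}\label{eq:gain}
2\log\det[U^T(I+SX^{-1})U]\ge1.74\lambda(\cI)+2\tr(\Pi S\Delta)-0.4\tr(\Pi\Delta S\Delta).
\end{equation}

\emph{The nuclear norm.} Split $YX^{-1}U=YTU+Y\Delta U$. For the second part,
\[
\|Y\Delta U\|_*^2\le\|YS^{-1/2}\|_F^2\,\|S^{1/2}\Delta U\|_F^2\le3.5P\tr(\Pi\Delta S\Delta).
\]
For the first part, let $(b_j)_{j\in\cI}$ be the basis of $\operatorname{range}(A_\cI)$ dual to $(a_j)_{j\in\cI}$. Then $T\Pi=\sum_{j\in\cI}c_jb_j^T$. The triangle and Cauchy--Schwarz inequalities give
\[
\|YTU\|_*^2\le\Theta(\cI):=\lambda(\cI)\sum_{j\in\cI}\frac{\|Yc_j\|^2}{\lambda_j}\,\|b_j\|^2 .
\]
By Cramer's rule, $\|b_j\|^2=g_{\cI\setminus\{j\}}/g_\cI$. Because $e_k(z)=e_{k-1}(z)$, it follows that
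\[
\E\big[1_{j\in\cI}\|b_j\|^2\lambda(\cI)\big]=\E'\big[1_{j\notin\cI}(\lambda_j+\lambda(\cI))\big]\le\lambda_j+\bar\lambda .
\]
Combining this with~\eqref{eq:frames},
\begin{equation}\label{eq:Theta}
\E\,\Theta\le\tr(YX^{-1}Y^T)+4.55P\bar\lambda .
\end{equation}

\emph{Conclusion.} Use $(a+b)^2/4.9\le a^2/2.7+b^2/2.2$ and $0.4+3.5/2.2<2$. With~\eqref{eq:gain}, this shows that for every $\cI$,
\[
2\log\det[U^T(I+SX^{-1})U]-\frac{\|YX^{-1}U\|_*^2}{4.9P}\ge\Phi(\cI),
\]
where
\begin{equation}\label{eq:Phi}
\Phi(\cI)=1.74\lambda(\cI)-\frac{\Theta(\cI)}{2.7P}+2\tr(\Pi S\Delta)-2\tr(\Pi\Delta S\Delta).
\end{equation}
The last two terms together have mean $2\tr(SX\Delta(I-\Delta))\ge0$. Since $4.55/2.7<1.74$ and $1/2.7<0.4$, inequality~\eqref{eq:Theta} gives $\E\,\Phi\ge-0.4P^{-1}\tr(YX^{-1}Y^T)$. \qed

\section{Proof of Theorem~\ref{thm:sand}}\label{app:sand}
By construction, $0\prec X\preceq I$, $\tr X=m$ and $\sigma_LX\preceq S\preceq0.3X$. The matrices $V^TX^{-1}V$ and $\Sigma^{1/2}V^TS^{-1}V\Sigma^{1/2}$ are orthogonal projections. Therefore
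\[
\tr(YX^{-1}Y^T)\le\|N_0\|_F^2,\qquad\tr(YS^{-1}Y^T)\le\tr(N_0\Sigma^{-1}N_0^T)\le3.5P,
\]
and Lemma~\ref{lem:round} applies. Put $Z=V^TX^{-1}U$ and
\[
R=R_0Z=H^{1/2}(I+SX^{-1})U,\qquad N=N_0Z=YX^{-1}U .
\]
Since $\E\,ZZ^T=V^TX^{-1}V\preceq I$, we have $\E\,\cE(R,N)\le\cE(R_0,N_0)$.

The range of $U$ contains $\ker(I-X)$, and $H=hI$ on the orthogonal complement of that kernel. So the range of $U$ is invariant under $H$, and $\log\det(U^THU)=\Gamma(\Omega)$ by~\eqref{eq:Gam}. Hence
\[
\log\det(R^TR)\ge2\log|\det(U^TR)|=\Gamma(\Omega)+2\log\det[U^T(I+SX^{-1})U].
\]
Lemma~\ref{lem:var}(a) now gives, for every outcome $\cI$,
\begin{equation}\label{eq:est}
2D(G)\ge\Gamma(\Omega)+m-\cE(R,N)+\Phi(\cI).
\end{equation}
The mean of the right side is at least
\[
\Gamma(\Omega)+m-\cE(R_0,N_0)-0.4P^{-1}\|N_0\|_F^2=\Psi .
\]
This proves the first claim and the upper bound on $\Psi^*$. The lower bound is Lemma~\ref{lem:upper}. \qed

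\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
If $C=0$, return $G=0$. Otherwise, first take $Q_{vv}=I_t$.

\emph{Derandomization.} We use conditional expectations, as in~\cite{DR}. Let $\mathsf G$ be the Gram matrix of $a_1,\dots,a_f$, and let the subscript $\cI$ now denote a principal submatrix. The right side of~\eqref{eq:est} is an affine function of $\Pi$ minus a multiple of $\Theta(\cI)$. It therefore has the form
\[
w_0+\tr(\mathsf G_\cI^{-1}W_\cI)+\lambda(\cI)\tr(\mathsf G_\cI^{-1}W'_\cI),
\]
with an explicit number $w_0$ and explicit matrices $W,W'$. After multiplication by $g_\cI=\det\mathsf G_\cI$, each term is a multiple of the coefficient of $1$, $\beta$ or $\alpha\beta$ in $\det\mathsf M_\cI$, where
\[
\mathsf M=(I+\alpha\Diag(\lambda))(\mathsf G+\beta W''),\qquad W''\in\{W,W'\}.
\]
Consider the $k$-sets that contain a given set $\cI_1$ and avoid a given set $\cI_0$. Put $d_j=0$ on $\cI_0$, $d_j=\zeta\xi$ on $\cI_1$, and $d_j=\zeta$ elsewhere. The sum of $\det\mathsf M_\cI$ over these sets is the coefficient of $\zeta^k\xi^{|\cI_1|}$ in $\det(I+\Diag(d)\mathsf M)$. Interpolation in four variables computes it in polynomial time. We can thus decide the membership of $1,\dots,f$ in turn without decreasing the conditional mean of the right side of~\eqref{eq:est}. The final design satisfies $2D(G)\ge\Psi$.

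\emph{Precision.} Let $0<\epsilon<1$, and let $\poly$ denote a polynomial in the input length and $\log(1/\epsilon)$. Take the least $L$ with $2m\sigma_L\le\epsilon$. We have $\Xi\succeq2^{-\poly}I$ and $\Gamma(\Omega)\le m\log(\tr\Omega/m)$. So nearly optimal points of~\eqref{eq:relax} have norm at most $2^{\poly}$. By concavity, mixing with a small feasible multiple of the identity lets us impose $K_\ell\succeq2^{-\poly}I$ at cost $\epsilon$. On this set, $\Gamma$ and its supergradient $H^{-1}$ can be evaluated to any precision. The ellipsoid method~\cite{GLS} therefore finds an $\epsilon$-optimal feasible point in polynomial time.

The eigenvalues of $H$, $X$ and $S$ then lie between $2^{-\poly}$ and $2^{\poly}$, and the determinant~\eqref{eq:factor} is at least $0.7^m$. The estimates of \ref{app:sand} are thus stable under perturbations of $X,S,Y$ of size $2^{-\poly}$. We may round the eigenvalues of $X$ to rationals of polynomial length, keeping the trace and the unit eigenvalues. Shrinking $S$ and $Y$ slightly preserves the hypotheses of Lemma~\ref{lem:round}.

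By~\eqref{eq:Delta}, $x_i\le z_i\le x_i/(1-x_i)$. So the smooth convex problem defining $\log z$ can be restricted to a box of polynomial size. An approximate solution satisfies~\eqref{eq:z}, after rescaling, for a further small perturbation of $X$. All matrices subsequently inverted have singular values at least $2^{-\poly}$, and all sampling probabilities are at least $2^{-\poly}$. Polynomially many bits therefore suffice for the remaining factorizations. We obtain $G$ with power at most $4.9P$ and $D(G)\ge D^*(P)-O(\epsilon)$.

\emph{Removing the error.} Let $A=B+CC^T$. For $1\le\alpha\le4.95/4.9$,
\begin{align*}
\frac{d}{d\log\alpha}\,2D(\sqrt\alpha\,G)&=\tr\big[(I+\alpha GBG^T)^{-1}-(I+\alpha GAG^T)^{-1}\big]\\
&\ge\frac{\|GC\|_F^2}{(1+5P\|A\|)^2}\ge\frac{2D(G)}{(1+5P\|A\|)^2}.
\end{align*}
Scaling the power by $4.95/4.9$ thus multiplies the gain by at least $1+\delta$, where $\delta=0.01(1+5P\|A\|)^{-2}$. Both $\log(1/\delta)$ and $\log(1/D^*(P))$ are bounded above by a polynomial in the input length. For the latter, measure one coordinate of $\varphi$ that is correlated with $\vartheta$. Take $\epsilon$ to be a small multiple of a lower bound on $\delta D^*(P)$. The amplified design then exceeds $D^*(P)$, with enough slack to round its entries to rationals.

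\emph{Colored noise.} Compute rationals with $\mu_-I\preceq Q_{vv}\preceq\mu_+I$ and $\mu_+/\mu_-\le1.01\kappa$. Write $D_w$ for the gain in unit white noise. By~\eqref{eq:D},
\[
D_w(G/\sqrt{\mu_+})\le D(G)\le D_w(G/\sqrt{\mu_-}).
\]
Run the white-noise algorithm with power $P/\mu_-$, and multiply its output by $\sqrt{\mu_+}$. The gain is at least $D^*(P)$, and the power is at most $4.95\cdot1.01\kappa P<5\kappa P$. \qed

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}
All implicit constants in this appendix are absolute, and distances are in Frobenius norm. Call a maximization problem with size parameter $n$ \emph{hard} if, for some constant $\eta>0$, it is NP-hard to distinguish an optimum of at least a given $\beta$ from an optimum of at most $\beta-\eta n$.

We use two facts repeatedly. First, a polar factor of a square matrix is a nearest orthogonal matrix to it, and can be chosen to preserve block-diagonal structure. Second, let $f$ be $O(\sqrt n)$-Lipschitz on a compact set of matrices. Suppose that $g\ge0$ vanishes on a closed subset $\cZ$, and that every point is within $O(\sqrt g)$ of $\cZ$. Then $f\le\max_\cZ f+O(\sqrt{ng})$, so
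\begin{equation}\label{eq:pen}
\max(f-\Lambda g)=\max_\cZ f+O(n/\Lambda).
\end{equation}
For a large constant $\Lambda$, hardness therefore passes from $\max_\cZ f$ to $\max(f-\Lambda g)$.

\emph{Step 1: signs.} Max-Cut on cubic graphs is hard, with the number $\nu$ of vertices as size parameter~\cite{BK}. As in~\cite{NOT}, we encode cuts by sign matrices. To obtain a penalty of bounded norm we use property~(T), in the manner of the quantum expanders of~\cite{Harrow}.

For large $\nu$, assign distinct primes $\ell_i\in[\nu^2,2\nu^2]$ to the vertices $i$. The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on the projective plane over $\mathbb F_{\ell_i}$. The real functions of sum zero on this plane therefore form an absolutely irreducible orthogonal representation, of dimension $d_i=\ell_i^2+\ell_i$. These representations are inequivalent because their dimensions differ. Put $n_0=\sum_id_i$ and $d=\min_id_i$, so that $n_0\le4d\nu$.

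Let $P_1,\dots,P_6$ represent the six elementary generators of $\mathrm{SL}_3(\mathbb Z)$ on the direct sum. By Schur's lemma, the matrices commuting with all $P_k$ are those of the form $\bigoplus_i\alpha_iI_{d_i}$. Property~(T) of $\mathrm{SL}_3(\mathbb Z)$ says that, in any unitary representation, the distance of a vector from the invariant vectors is at most an absolute constant times its largest displacement by a generator~\cite{BHV}. Apply this to conjugation on matrices, and take polar factors. Every orthogonal $\mathsf O$ is then within
\begin{equation}\label{eq:T}
O\big(\max_k\|\mathsf OP_k-P_k\mathsf O\|_F\big)
\end{equation}
of a sign matrix $\bigoplus_i\varepsilon_iI_{d_i}$ with $\varepsilon_i=\pm1$.

Let $K$ be the symmetric block matrix whose $(i,j)$ block is $I_d$, padded with zeros, if $ij$ is an edge, and is zero otherwise. Then $\|K\|\le3$. On sign matrices,
\[
-\tr(K\mathsf OK\mathsf O^T)=-2d\sum_{\text{edges }ij}\varepsilon_i\varepsilon_j .
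\]
Maximizing this function over sign matrices is hard with size parameter $n_0$.

\emph{Step 2: two trace forms.} Let $n=5n_0$, and use $5\times5$ block matrices. Put $B_1=\Diag(I,2I,3I,4I,5I)$. Define a symmetric $B_2$ as follows. Its $(1,1)$ block is $K$, and its other diagonal blocks are zero. Its $(1,b)$ blocks are $I$ for $b>1$. Its six blocks $(a,b)$ with $2\le a<b\le5$ are $P_1,\dots,P_6$. On block-diagonal orthogonal matrices $\mathsf O=\bigoplus_a\mathsf O_a$, take
\[
f=-\tr(K\mathsf O_1K\mathsf O_1^T),\qquad g=\sum_{a<b}\|\mathsf O_a(B_2)_{ab}-(B_2)_{ab}\mathsf O_b\|_F^2 .
\]
The terms with $a=1$ put every $\mathsf O_b$ within $\sqrt g$ of $\mathsf O_1$. By~\eqref{eq:T}, all five blocks are then within $O(\sqrt g)$ of one sign matrix. So~\eqref{eq:pen} applies. Moreover,
\[
f-\Lambda g=\tr(A_2\mathsf OB_2\mathsf O^T)-20\Lambda n_0,
\]
where $A_2$ has $(1,1)$ block $-K$, off-diagonal blocks $\Lambda(B_2)_{ab}$, and zeros elsewhere.

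Next, let $\mathsf O$ range over all orthogonal matrices, with the penalty
\[
\|\mathsf OB_1-B_1\mathsf O\|_F^2=2\tr B_1^2-2\tr(B_1\mathsf OB_1\mathsf O^T).
\]
It dominates the squared norm of the off-diagonal blocks of $\mathsf O$, so~\eqref{eq:pen} applies again. Hence it is hard to maximize
\begin{equation}\label{eq:two}
\tr(A_1\mathsf OB_1\mathsf O^T)+\tr(A_2\mathsf OB_2\mathsf O^T)
\end{equation}
over orthogonal $\mathsf O$, for symmetric $A_a,B_a$ of norm $O(1)$. Replacing each $B_a$ by $\frac13I+\epsilon B_a$, with a small constant $\epsilon$, changes~\eqref{eq:two} by a known increasing affine map. We may thus assume that $B_1$, $B_2$ and $B_3:=I-B_1-B_2$ all lie between $\frac14I$ and $\frac12I$.

\emph{Step 3: projections.} This step is a stable form of the uniqueness of a Naimark dilation. Write $I_{3n}=[E_1,E_2,E_3]$, with blocks of $n$ columns, and put
\[
W=\sum_aE_aB_a^{1/2},\qquad\Pi_0=I-WW^T .
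\]
Then $W^TW=I_n$, so $\Pi_0$ is a projection. Let $L_a$ project onto the orthogonal complement of $\operatorname{range}[E_a,W]$, and put $A_3=0$. For an orthogonal $U=[U_1,U_2,U_3]$ with blocks of $n$ columns, define
\[
f=\sum_a\tr(U_a^TWA_aW^TU_a),\qquad g=\sum_a\|L_aU_a\|_F^2 .
\]
Let $\cZ$ consist of the matrices $(\Pi_0+W\mathsf OW^T)\Diag(R_1,R_2,R_3)$ with $\mathsf O$ and the $R_a$ orthogonal. On $\cZ$ we have $g=0$ and $W^TU_a=\mathsf OB_a^{1/2}R_a$, so $f$ equals~\eqref{eq:two}.

We claim that every $U$ is within $O(\sqrt g)$ of $\cZ$. Write $\approx$ for equality up to $O(\sqrt g)$ in Frobenius norm. Let $R_a$ minimize $\|\Pi_0U_a-\Pi_0E_aR_a\|_F$. The minimum is $\|L_aU_a\|_F$, and $\|R_a\|\le\sqrt2$ because $E_a^T\Pi_0E_a=I-B_a\succeq\frac12I$. With $R=\Diag(R_1,R_2,R_3)$, we get $\Pi_0U\approx\Pi_0R$. Hence
\[
\Pi_0(RR^T-I)\Pi_0\approx0 .
\]
For $a\ne b$, the columns of $E_aB_a^{-1/2}-E_bB_b^{-1/2}$ lie in the range of $\Pi_0$. So the matrices $Z_a=B_a^{-1/2}(R_aR_a^T-I)B_a^{-1/2}$ satisfy $Z_a+Z_b\approx0$ for all three pairs. It follows that each $Z_a\approx0$, that is,
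\begin{equation}\label{eq:RR}
R_aR_a^T\approx I_n .
\end{equation}
Replace each $R_a$ by its polar factor, and put $U'=UR^T$. Then $U'$ is orthogonal and $\Pi_0U'\approx\Pi_0$. Multiplying on the right by $U'^T$ and transposing gives $U'\Pi_0\approx\Pi_0$. Thus $U'\approx\Pi_0+W(W^TU'W)W^T$. Taking the polar factor of $W^TU'W$ proves the claim.

Set $M_a=WA_aW^T-\Lambda L_a$ and $\Pi_a=U_aU_a^T$. Then $f-\Lambda g=\sum_a\tr(M_a\Pi_a)$, and so $\val\ge\max_\cZ f$.

To bound $\val^+$, let $U_a$ have any number $n_a$ of columns, with $\sum_an_a=3n$. The proof of~\eqref{eq:RR} is unchanged, with $R_a$ of size $n\times n_a$. It forces $n-n_a\le O(g)$. Moving $O(g)$ columns between the blocks makes their sizes equal, and changes $f$ and $g$ by $O(g)$. By the claim, $f\le\max_\cZ f+O(\sqrt{ng}+g)$. Hence $\val^+\le\max_\cZ f+O(n/\Lambda)$ for large $\Lambda$.

Fix a large constant $\Lambda$, and rescale the $M_a$ by a common constant to have norm below $1$. They can be computed to any precision in polynomial time. Rounding them to rationals, with spectral error $o(1)$, changes both optima by $o(n)$. \qed

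\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Any pair $(B,C)$ with $B\succeq0$ arises in~\eqref{eq:sys}: take $F=I$, $Q_{\theta\theta}=Q_{uu}=2I$ and $\phi=C\theta+\tau$. In both constructions below, $p=O(n)$, $B\succ0$ and $J(G)\preceq C^TB^{-1}C\preceq O(\delta)I$ for a small constant $\delta$. Therefore, uniformly in $G$,
\begin{equation}\label{eq:lin}
2D(G)=\tr J(G)+O(\delta^2n),\qquad D(G)=O(\delta n).
\end{equation}
Since $B\succ0$, irrational entries can be rounded at a cost of $o(n)$, again uniformly in $G$.

\emph{A formula for the trace.} Let $t\le\min(p,q)$ and $Q_{vv}=\Diag(\mu_1,\dots,\mu_t)$ with $\mu_1\le\dots\le\mu_t$. Put $J_s=C^T(B+s^{-1}I)^{-1}C$ for $s>0$, and $J_0=0$. Then
\begin{equation}\label{eq:trace}
\max_{\|G\|_F^2\le P}\tr J(G)=\max\sum_{i=1}^tw_i^TJ_{s_i}w_i ,
\end{equation}
where the $w_i\in\R^p$ are orthonormal, $s_1\ge\dots\ge s_t\ge0$, and $\sum_i\mu_is_i\le P$.

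To prove this, let $K=G^TQ_{vv}^{-1}G$, with pseudoinverse $K^+$. Completing squares gives
\begin{align*}
\tr J(G)&=\max_N\ \tr\big(2N^TC-N^TBN-N^TK^+N\big),\\
w^TJ_sw&=\max_\xi\ \big(2\xi^TCw-\xi^TB\xi-\|\xi\|^2/s\big),
\end{align*}
where the range of $N$ must lie in that of $K$, and $\xi=0$ if $s=0$. Given $G$, let $s_i$ be the $t$ largest eigenvalues of $K$. Use the SVD to write an optimal $N$ as $\sum_{i\le t}\xi_iw_i^T$, with orthogonal $\xi_i$ of decreasing length. The trace rearrangement inequality gives
\[
\tr(N^TK^+N)\ge\sum_{s_i>0}\|\xi_i\|^2/s_i,\qquad\|G\|_F^2\ge\sum_i\mu_is_i .
\]
This proves ``$\le$'' in~\eqref{eq:trace}. Conversely, given the $w_i$ and $s_i$, take the maximizers $\xi_i$. Choose orthonormal $g_i$ with $\xi_i\in\operatorname{span}(g_1,\dots,g_i)$, and let $G$ have rows $\sqrt{\mu_is_i}\,g_i^T$. Then $\xi_i^TK^+\xi_i\le\|\xi_i\|^2/s_i$ whenever $s_i>0$. The choice $N=\sum_i\xi_iw_i^T$ proves ``$\ge$''.

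\emph{Colored noise.} Let $\kappa\ge1$ be an integer, and take an instance of Lemma~\ref{lem:three}. Put $A_a=(M_a-M_{a+1}+2I)/4$ for $a=1,2$, so that $0\preceq A_a\preceq I$. Over decompositions of the identity into three projections of rank $n$, the maximum of $\tr(A_1\Pi_1)+\tr(A_2(\Pi_1+\Pi_2))$ is
\[
\gamma=(\val-\tr M_3+6n)/4\le3n .
\]
Take $p=3n$, $q=6n$, $t=P=2n$ and $Q_{vv}=\Diag(I_n,\kappa I_n)$. With $b_1=1/\delta$ and $b_2=\kappa/\delta$, let
\[
B=\Diag(b_1I_{3n},b_2I_{3n}),\qquad
C=\begin{pmatrix}(\delta b_1A_1)^{1/2}\\(\delta b_2A_2)^{1/2}\end{pmatrix}.
\]
Then
\[
J_s=\delta\sum_{a=1}^2\frac{sb_a}{1+sb_a}A_a .
\]
Choose $s_i=1$ for $i\le n$ and $s_i=1/\kappa$ for $i>n$. By~\eqref{eq:trace}, power $P$ achieves $\tr J\ge\delta(1-\delta)\gamma$.

On the other hand, $J_s\preceq\delta(A_1+A_2)$ and $J_s\preceq\delta A_2+sI$. Use the first bound for $i\le n$ and the second for $i>n$. At power $\delta^2\kappa P$ we have $\sum_{i>n}s_i\le2\delta^2n$, so $\tr J\le\delta\gamma+2\delta^2n$. By~\eqref{eq:lin},
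\begin{equation}\label{eq:col}
2D^*(P)\ge\delta\gamma-O(\delta^2n),\qquad2D^*(\delta^2\kappa P)\le\delta\gamma+O(\delta^2n),
\end{equation}
with constants independent of $\kappa$.

\emph{White noise.} Fix a real $3\times3$ matrix $T_0$ with eigenvalues $a/(1+a)$, $a=1,2,3$, and unit eigenvectors $f_a$, no two of which are orthogonal. Let $\tilde f_a$ be the dual basis. Put
\[
C_0=T_0^{-T},\qquad B_0=T_0^{-T}(I-T_0)^T(I-T_0)T_0^{-1}\succ0 .
\]
The function $j(s)=C_0^T(B_0+s^{-1}I)^{-1}C_0$, with $j(0)=0$, is bounded and Lipschitz on $[0,\infty)$. For $s>0$, expansion shows that
\[
j(s)^{-1}-\frac{I}{1+s}=\frac{1+s}{s}\Big(T_0-\frac{s}{1+s}I\Big)^T\Big(T_0-\frac{s}{1+s}I\Big).
\]
Thus $j(a)f_a=(1+a)f_a$. Moreover, there is a constant $c_0>0$ such that, if $a\in\{1,2,3\}$ is nearest to $s$,
\begin{equation}\label{eq:well}
(1+s)I-j(s)\succeq2c_0\big[\min(|s-a|,1)^2I+(I-f_af_a^T)\big].
\end{equation}
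Near $s=a$, this follows from the preceding identity by expanding a vector in the basis $f_1,f_2,f_3$. Away from $1,2,3$, the left side is uniformly positive definite and the bracket is bounded.

Take $p=q=9n$, $t=3n$, $P=6n$ and $Q_{vv}=I$. With $\delta=\epsilon^2$, let
\[
\widetilde M=\sum_a\frac{\tilde f_a\tilde f_a^T}{1+a}\otimes M_a,\quad
B=B_0\otimes I_{3n},\quad
C=\sqrt\delta\,(C_0\otimes I_{3n})(I+\epsilon\widetilde M).
\]
Then $J_s=\delta(I+\epsilon\widetilde M)(j(s)\otimes I)(I+\epsilon\widetilde M)$.

Take an optimal decomposition into projections of rank $n$, and an orthonormal basis $z_i$ adapted to it. Set $w_i=f_a\otimes z_i$ and $s_i=a$ when $z_i$ is in the range of $\Pi_a$. After reordering, this choice is feasible in~\eqref{eq:trace}. It gives $\tr J/\delta\ge9n+2\epsilon\,\val$.

Conversely, take any orthonormal $w_i$ and any $s_i\ge0$ with $\sum_is_i\le(1+\epsilon^2)P$. Let $a_i\in\{1,2,3\}$ be nearest to $s_i$, and put
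\[
z_i=(f_{a_i}^T\otimes I)w_i,\quad
\rho_i=\min(|s_i-a_i|,1)+\|w_i-f_{a_i}\otimes z_i\|,\quad g=\sum_i\rho_i^2 .
\]
We have $(j(s_i)\otimes I)w_i=(1+a_i)f_{a_i}\otimes z_i+O(\rho_i)$. With~\eqref{eq:well}, this gives
\begin{equation}\label{eq:one}
w_i^TJ_{s_i}w_i/\delta\le1+s_i-c_0\rho_i^2+2\epsilon z_i^TM_{a_i}z_i+O(\epsilon\rho_i+\epsilon^2).
\end{equation}
The matrix with columns $f_{a_i}\otimes z_i$ has spectral norm at most $3$, and is within Frobenius distance $\sqrt g$ of $[w_1,\dots,w_t]$. Its Gram matrix is therefore within $O(\sqrt g)$ of the identity. The entries of that Gram matrix are $(f_{a_i}^Tf_{a_l})(z_i^Tz_l)$. The first factor is $1$ on the diagonal and is always bounded away from zero in absolute value. So the Gram matrix of the $z_i$ is also within $O(\sqrt g)$ of the identity.

It follows that the square matrix $[z_1,\dots,z_{3n}]$ is within $O(\sqrt g)$ of an orthogonal matrix. Hence $\sum_iz_i^TM_{a_i}z_i\le\val^++O(\sqrt{ng})$. Summing~\eqref{eq:one},
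\begin{align*}
\sum_iw_i^TJ_{s_i}w_i/\delta&\le9n+2\epsilon\,\val^+-c_0g+O(\epsilon\sqrt{ng}+\epsilon^2n)\\
&\le9n+2\epsilon\,\val^++O(\epsilon^2n).
\end{align*}
By~\eqref{eq:lin} and~\eqref{eq:trace},
\begin{equation}\label{eq:white}
\begin{aligned}
2D^*(P)/\delta&\ge9n+2\epsilon\,\val-O(\epsilon^2n),\\
2D^*((1+\epsilon^2)P)/\delta&\le9n+2\epsilon\,\val^++O(\epsilon^2n).
\end{aligned}
\end{equation}

\emph{Conclusion.} Choose $\delta$ in~\eqref{eq:col} and $\epsilon$ in~\eqref{eq:white} to be constants that are small compared with $\eta$. In each construction, the two cases of Lemma~\ref{lem:three} then give known bounds on the gain that differ by a constant factor. The gain of a given design can be evaluated in polynomial time. So there are absolute constants $c_1,c_2\in(0,1)$ for which the following two tasks are NP-hard. The first is to achieve $(1-c_1)D^*(P)$ with power $(1+c_1)P$ in white noise. The second is to achieve $(1-c_2)D^*(P)$ with power $c_2\kappa P$ when the condition number is at most $\kappa$; for nonintegral $\kappa$, use $\lfloor\kappa\rfloor$ in the construction.

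Let $c=c_1c_2/2$. If $\kappa\le2/c_2$, then $1+c\kappa\le1+c_1$ and the first statement applies. Otherwise $1+c\kappa\le c_2\kappa$ and the second applies. \qed

\end{document}
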